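# Batch Normalization Makes Deep ReLU Networks Well Conditioned and Trainable on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization is widely believed to help optimization by keeping deep representations well conditioned. Existing proofs of this effect need linear activations, infinite width, or an unverified mixing assumption. We prove it for finite-width ReLU networks with Gaussian weights, assuming only that the $n$ inputs are distinct. If their relative separation is $\delta$ and the width is $\tilde\Omega(n^6)$, then every layer beyond depth $O(\sqrt n\log n\log(2/\delta))$ has a Gram matrix with condition number $\tilde O(n^{4.5})$. This bound depends on neither the data nor the depth. Consequently, for a large initialization scale, gradient descent fits arbitrary labels to accuracy $\epsilon$ in $\tilde O(n^{4.5})\log(1/\epsilon)$ steps, using a network of size polynomial in $n$ and $\log(1/\delta)$. From the same initialization, un-normalized and weight-normalized networks can require $\Omega(1/\delta)$ neurons to make any progress.

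## 1 Introduction

A theory of normalization layers should show that gradient descent converges when they are used. It should also identify something they achieve that an un-normalized network cannot. Dukler, Gu and Montúfar [1] proved convergence for two-layer ReLU networks with Weight Normalization (WN) [2]. Their width and convergence time are polynomial in the inverse least eigenvalue of a data-dependent kernel, as in the un-normalized theory [3, 4, 5]. This eigenvalue tends to zero when two inputs approach each other, so badly conditioned data remain hard with or without normalization.

We show that Batch Normalization (BN) [6], combined with depth, removes this dependence on the data. For a data matrix $X\in\mathbb R^{n\times d}$, we study networks of width $m$ and depth $L$,

$$H_0=X,\qquad H_\ell=\frac1{\sqrt m}\,\sigma\big(\mathrm{BN}(H_{\ell-1}W_\ell)\big)\in\mathbb R^{n\times m},\qquad f=H_La. \tag{1.1}$$

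Here $\sigma$ is the ReLU, and BN gives each column mean zero and variance one. The central object is the Gram matrix $G_\ell=H_\ell H_\ell^\top$.

Whether $G_\ell$ stays away from singularity is known as the rank collapse problem. It has been analyzed for linear networks without mean subtraction [7, 8, 9]. For ReLU networks, the available results are local and at infinite width [10], conditional on geometric ergodicity [11], or concern only part of the BN operation [12]. The difficulty is that BN couples all the samples, so the angle between two of them obeys no closed recursion.

Our contributions are as follows.

- We prove that deep batch-normalized ReLU networks reach and keep a condition number polynomial in $n$, starting from any distinct inputs. The inputs may be parallel, one-dimensional or exponentially close. To our knowledge this is the first such result.
- We deduce global linear convergence of gradient descent in the regime where the output kernel dominates. The rate is independent of the data and the depth. The separation enters the required depth through $\log(1/\delta)$ and the required width only through $\log\log(1/\delta)$.
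- We prove an exponential separation from un-normalized and weight-normalized networks of any depth.

Section 2 reviews BN, and Section 3 derives the dynamics in training time and in depth. Section 4 states the main results and outlines their proofs. Sections 5 and 6 cover related work and limitations. Complete proofs are in the Appendix.

## 2 Batch Normalization

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The standard basis vectors are $e_i$, and $P=I-\frac1n\mathbf 1\mathbf 1^\top$ is the centering matrix. The letters $c,C$ denote positive absolute constants that may change from line to line.

**BN procedure.** If $x\in\mathbb R^n$ lists the pre-activations of one neuron on the training set, then

$$\mathrm{BN}(x)=\sqrt n\,\frac{Px}{\|Px\|}.$$

We use the full batch and keep the gain and shift of BN at their usual initial values, $1$ and $0$.

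**Properties of BN.** Like WN, BN is invariant under positive rescaling of a neuron's weights. It also interacts with the ReLU in a simple way. If $z\in\mathbb R^n$ is a unit vector whose entries sum to zero, then

$$\frac1n\sum_k\sigma(z_k)=\frac{\|z\|_1}{2n}\ge\frac1{2n},\qquad \frac1{8n^2}\le\|P\sigma(z)\|^2\le1. \tag{2.1}$$

The lower bound on the right holds because $\sigma(z)$ has an entry equal to $0$ and an entry of at least $1/(2n)$. In particular $PH_\ell\ne0$, so (1.1) is almost surely well defined for Gaussian weights and distinct inputs.

**Problem setup.** The entries of each $W_\ell$ are initialized independently from $N(0,\alpha^2)$, and $a(0)=0$. By scale invariance, the law of the initial representations does not depend on $\alpha$. All parameters $(W_1,\dots,W_L,a)$ are trained by gradient descent with a common step size $\eta$ on the loss $\frac12\|f-y\|^2$. Any convention $\sigma'(0)\in[0,1]$ is allowed.

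## 3 Evolution Dynamics

One step of gradient descent changes the predictions according to

$$f(t+1)-y=\big(I-\eta G_L(t)\big)\big(f(t)-y\big)+\big(H_L(t+1)-H_L(t)\big)a(t+1). \tag{3.1}$$

The hidden weights have effective step size $\eta/\alpha^2$, so the first term dominates when $\alpha$ is large. This is the analogue of the $G$-dominated regime of [1]. BN forces $\|G_L\|\le\operatorname{tr}G_L\le n$. The convergence rate is therefore decided by $\lambda_{\min}(G_L)$, and we must understand how this eigenvalue evolves with depth.

A *configuration* is a list of vectors $u_1,\dots,u_n$ with $\sum_ku_k=0$ and $\sum_k\|u_k\|^2=1$. The configuration of layer $\ell$ consists of the rows of $PH_\ell/\|PH_\ell\|_F$. We write $s_k=\|u_k\|$. For a standard Gaussian vector $w$, put

$$h=(\langle w,u_k\rangle)_{k\le n},\qquad z=h/\|h\|.$$

The neurons $r=1,\dots,m$ of the next layer give independent copies $(h_r,z_r)$. Marking that layer with primes,

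$$G'=\frac nm\sum_r\sigma(z_r)\sigma(z_r)^\top,\qquad u_k'=\frac{\big((P\sigma(z_r))_k\big)_{r\le m}}{\sqrt{mT}},\qquad T=\frac1m\sum_r\|P\sigma(z_r)\|^2\le1. \tag{3.2}$$

The least eigenvalue is not a usable measure of progress for this chain. Very close collinear points share all their activation patterns, and $G_\ell$ can remain exactly singular for many layers. We follow linear functions of the representation instead.

A *readout* of a configuration is a vector $v=(\langle\psi,u_k\rangle)_{k\le n}$ with $\|\psi\|\le1$. Its entries sum to zero, and it remains a readout when scaled down.

**Observation 1.** *For any nonzero $b\in\mathbb R^m$, let*

$$\phi=\frac1m\sum_rb_r\sigma(h_r),\qquad N=\frac1m\sum_rb_r^2\|h_r\|^2. \tag{3.3}$$

*Then $P\phi/\sqrt{TN}$ is a readout of the next configuration.*

Given a readout $v$, we may assume $\|\psi\|=1$ by appending a coordinate in which every $u_k$ vanishes. Put $\xi=\langle w,\psi\rangle$. Then $h=h^\circ+\xi v$, where $h^\circ$ is independent of $\xi$. If $g$ is a bounded function of the component of $w$ orthogonal to $\psi$, Gaussian integration by parts gives

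$$\mathbb E[g\xi\,\sigma(h_k)]=v_k\,\mathbb E\big[g\,\mathbf 1\{h_k>0\}\big]. \tag{3.4}$$

So the choice $b=g\xi$ carries a readout to the next layer, one coordinate at a time. A suitable $g$ also amplifies it, whatever the configuration.

**Proposition 1 (Amplification).** *Let $n\ge3$, and let $v$ be a readout with $\|v\|\le1/(12n)$ and $|v_i|<s_i$. Put $g=\mathbf 1\{h_i^\circ>0\}\,e^{-\|h^\circ\|^2/4}$. Then $\mathbb Eg\ge1/3$ and*

$$\frac{(\mathbb Eg)^2}{\mathbb ET\cdot\mathbb E[g^2\xi^2\|h\|^2]}\ \ge\ \exp\Big(\frac{0.68}{\sqrt n}\Big).$$

Both halves of BN enter this bound. With $S=\sum_ks_k$, mean subtraction contributes $S^2/(\pi n)$ to the exponent, which is large when the points have comparable norms. Variance normalization contributes $3/(8S^2)$, which is large when a few outliers dominate. The product of the two contributions is fixed, so they cannot both be small.

## 4 Main Convergence Theory

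We need one assumption on the data.

**Assumption 1 (Distinct inputs).** *There are $n\ge3$ inputs, and*

$$\delta:=\frac{\min_{i\ne j}\|x_i-x_j\|}{\max_{i,j}\|x_i-x_j\|}>0.$$

Distinctness is necessary for fitting arbitrary labels.

### Conditioning at large depth

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Suppose Assumption 1 holds, $\rho\in(0,1/2)$, and*

$$L\ge L_0:=C\sqrt n\,\log n\,\log(2/\delta),\qquad m\ge Cn^6\log^5(nL/\rho). \tag{4.1}$$

*Then with probability at least $1-\rho$ over the initialization, every layer $\ell$ with $L_0\le\ell\le L$ satisfies*

$$\mu I\preceq G_\ell\preceq nI,\qquad\text{where }\ \mu:=\frac{c}{n^{7/2}\log^{3/2}n}.$$

Thus BN creates full rank when the input lacks it, and then maintains it. Since the width depends on $L$ only logarithmically, the theorem covers networks whose depth is superpolynomial in their width.

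### $G$-dominated convergence

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $\|y\|_\infty\le1$, $\eta=1/n$ and $\alpha\ge(nmL/\rho)^{CL}$. With probability at least $1-2\rho$, the following hold for all $t=0,1,\dots$:*

1. *$\lambda_{\min}(G_L(t))\ge\mu/4$.*
2. *$\|f(t)-y\|\le\big(1-\frac{\mu}{8n}\big)^t\|y\|$.*

Relative error $\epsilon$ is reached in $O(n^{4.5}\log^{1.5}n\,\log(1/\epsilon))$ steps. If the input coordinates are $b$-bit integers, then $\log(1/\delta)=O(b+\log d)$. The network size and the number of steps are then polynomial in the length of the description of the data. Bounds polynomial in $1/\delta$, or in an inverse kernel eigenvalue, can be exponential in that length.

### Comparison with un-normalized training

**Proposition 2.** *Suppose the data contain $x_1=x_2-\delta_0\psi$ and $x_3=x_2+\delta_0\psi$, where $\|\psi\|=1\le\|x_2\|$ and $0<\delta_0<1$. Let $y=(\frac12,-1,\frac12,0,\dots,0)$. Consider a fully connected ReLU network without BN, of any depth, with $N_0$ hidden neurons in total. Initialize each hidden layer with i.i.d. centered Gaussian weights, and set the biases and output weights to zero. With probability at least $1-N_0\delta_0$, gradient descent never leaves its initialization, whatever the step sizes. The same holds for the WN parametrization of this network.*

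Choose the remaining inputs so that $\delta$ is of order $\delta_0$, and fix $n$. Training without BN then needs $\Omega(1/\delta)$ neurons, while $\tilde O(\log(1/\delta))$ neurons suffice with BN.

**Proof sketch of main results.** Theorem 4.1 is proved in three steps.

**(I)** Fix two close points. Neurons whose kink lies near them produce a very small readout that varies steeply between the two. Proposition 1 amplifies this readout for $O(\sqrt n\log n)$ layers, after which it certifies that their separation has doubled. Repeating this separates every pair by $1/\mathrm{poly}(n)$.

**(II)** Pairwise separation gives a crude polynomial lower bound on the least eigenvalue.

**(III)** The crude bound provides, for each point, a tiny readout concentrated on that point. Amplifying these readouts raises the separation to order $n^{-3/2}$, which yields $\mu$.

Theorem 4.2 then follows from (3.1) and a perturbation bound.

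## 5 Related Work

**Normalization methods theory.** Dukler et al. [1] introduced the division into regimes according to $\alpha$ that we use. Daneshmand et al. [7] bound the rank in linear BN networks and observe the ReLU case experimentally. Daneshmand, Joudaki and Bach [8] prove near-orthogonality for linear networks, assuming a uniform lower bound on the least singular value, and conjecture a non-linear analogue. Meterez et al. [9] dispense with that assumption for linear networks with orthogonal weights. These three works omit mean subtraction and need full-rank inputs.

For non-linear networks, Yang et al. [10] analyze fixed points and gradient explosion at infinite width. Our Gaussian reweighting is related to their Laplace transform method. Joudaki et al. [11] obtain finite-width spectral bounds by assuming geometric ergodicity. Nachum et al. [12] study mean subtraction with ReLU, find that outliers emerge, and leave the combination with variance normalization open. Theorem 4.1 treats this combination. It gives polynomial conditioning and makes no claim of orthogonality.

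**Over-parametrized neural networks.** The results in [3, 4, 5] need width polynomial in an inverse separation or an inverse eigenvalue. Closest to our work, Agarwal, Awasthi and Kale [13] show that depth $O(\log(n/\delta))$ conditions the kernel when the activation is centered and scaled by fixed constants. Their condition number tends to one, which is better than ours. However, their finite-width theorem requires width $\mathrm{poly}(n,1/\delta)$, and their networks use no batch statistics. Memorization with size logarithmic in $1/\delta$ is known for explicitly constructed weights [14].

Our passage from conditioning to training follows the last-layer argument of Nguyen [15]. Proposition 2 builds on the observation of Hanin and Rolnick [16] that random ReLU networks have few kinks along a line.

## 6 Discussion

Mean subtraction and variance normalization together amplify small differences between samples, at a rate that no configuration can defeat. As a result, a deep BN network loses its dependence on the conditioning of the input.

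Several limitations remain. Theorem 4.1 holds at every initialization scale, but Theorem 4.2 needs $\alpha$ exponential in the depth. Equivalently, it needs an exponentially small step size for the hidden layers, so it does not describe feature learning. Proposition 2 uses the zero output initialization, as does Theorem 4.2. We treat only full batches, and we do not claim that the powers of $n$ are optimal. Convergence at $\alpha=1$ with a common step size remains open.

# Appendix

Appendix A proves the statements of Section 3. Appendix B proves Theorem 4.1 from six lemmas, and Appendix C proves Theorem 4.2. The lemmas are proved in Appendix D and Proposition 2 in Appendix E.

## A Batch Normalization Dynamics Proofs

**Proof of Observation 1.** Let $\psi'$ be the unit vector proportional to $(b_r\|h_r\|)_{r\le m}$. Since $\|h_r\|\sigma(z_r)=\sigma(h_r)$, equation (3.2) gives $\langle\psi',u_k'\rangle=(P\phi)_k/\sqrt{TN}$. ∎

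**Proof of Proposition 1.** By Cauchy–Schwarz and $\mathbb E\|h\|^2=1$, we have $\mathbb E\|z\|_1^2\ge(\mathbb E\|h\|_1)^2=2S^2/\pi$. Symmetry gives $\mathbb E\|\sigma(z)\|^2=1/2$. Hence by (2.1),

$$\mathbb ET=\frac12-\frac{\mathbb E\|z\|_1^2}{4n}\le\frac12\exp\Big(-\frac{S^2}{\pi n}\Big). \tag{A.1}$$

Let $\Sigma$ be the covariance of $h$. The covariance $\Sigma-vv^\top$ of $h^\circ$ has eigenvalues $\lambda_j\in[0,1]$ with sum $1-\|v\|^2$. Put $F=\sum_j\lambda_j^2$ and $Q=\|h^\circ\|^2$. The variable $h_i^\circ$ is non-degenerate because $|v_i|<s_i$. By the symmetry $h^\circ\mapsto-h^\circ$,

$$\mathbb Eg=\tfrac12\mathbb Ee^{-Q/4}=\tfrac12\prod_j(1+\lambda_j/2)^{-1/2}\ge\tfrac12e^{-1/4}>\tfrac13,$$

$$\mathbb E[g^2\xi^2\|h\|^2]=\tfrac12\mathbb E\big[e^{-Q/2}(Q+3\|v\|^2)\big]=\tfrac12\prod_j(1+\lambda_j)^{-1/2}\Big(\sum_j\frac{\lambda_j}{1+\lambda_j}+3\|v\|^2\Big).$$

For $\lambda\in[0,1]$ we have $(1+\lambda/2)^2/(1+\lambda)\le e^{\lambda^2/4}$ and $\lambda/(1+\lambda)\le\lambda-\lambda^2/2$. Therefore

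$$\frac{\mathbb E[g^2\xi^2\|h\|^2]}{(\mathbb Eg)^2}\le2e^{F/8}\Big(1-\frac F2+2\|v\|^2\Big)\le2\exp\Big(-\frac{3F}8+2\|v\|^2\Big). \tag{A.2}$$

Hölder's inequality gives $1=(\sum_ks_k^2)^3\le S^2\sum_ks_k^4$. Thus

$$F\ge\|\Sigma\|_F^2-2v^\top\Sigma v\ge S^{-2}-2\|v\|^2.$$

Combining (A.1) and (A.2), the logarithm of the ratio in the proposition is at least

$$\frac{S^2}{\pi n}+\frac3{8S^2}-3\|v\|^2\ \ge\ \sqrt{\frac3{2\pi n}}-\frac1{48n^2}\ \ge\ \frac{0.68}{\sqrt n}.\qquad∎$$

## B Conditioning Proof

### B.1 Lemmas

Set

$$\beta=\frac1{6n},\quad\gamma=\frac1{4\sqrt n},\quad\omega=\frac{c_1}{n^{3/2}\log n},\quad\varepsilon=\sqrt n\,\omega^2,\quad\Lambda=C\log\frac{nL}\rho.$$

The absolute constant $c_1$ is chosen small, and the constant in (4.1) is chosen last. "With high probability" means with conditional probability at least $1-Cn^2e^{-\Lambda}$, given the earlier layers. We apply the lemmas $O(n^2L)$ times, always to objects determined by earlier layers. A union bound therefore makes the total failure probability at most $\rho$.

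In a configuration, let $\theta_{ij}$ be the angle between $u_i$ and $u_j$, and put

$$D_{ij}=\|u_i-u_j\|,\qquad\Delta_{ij}=\min_{\lambda\ge0}\|u_j-\lambda u_i\|\le D_{ij}.$$

Call a configuration *exposed* if for each $j$ there is a unit vector $\nu_j$ with

$$\langle\nu_j,u_j\rangle=\max_k\langle\nu_j,u_k\rangle\ge\beta.$$

This property ensures that distinct points have distinct directions.

**Lemma B.1.** *For any configuration, with high probability the next one is exposed and satisfies $D_{ij}'\ge D_{ij}/24$ for all $i,j$.*

**Lemma B.2.** *In an exposed configuration, $s_k\ge\beta$ for all $k$. Moreover, for $i\ne j$:*

1. *$D_{ij}\le7n\Delta_{ij}$.*
2. *Every readout with $|v_i|\le\beta$ satisfies $|v_j-v_i|\le2\Delta_{ij}$.*
3. *If $\Delta_{ij}\le\beta/2$, then $\Delta_{ij}=s_j\sin\theta_{ij}$, $\ \theta_{ij}\le\min\{\pi/6,\,2\Delta_{ij}/\beta\}$, and $s_i\le2s_j$.*

The next two lemmas amplify and create readouts. The errors in the first are relative, which is why the width need not grow with $1/\delta$.

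**Lemma B.3 (Transport).** *Let $v$ be a readout of an exposed configuration with $\|v\|\le\beta/2$, and fix $i$. With high probability the next configuration has a readout $(1+\gamma)P(p\circ v+\chi)$, where $p\in[0,1]^n$ and, for all $k$,*

$$1-p_i\le|v_i|/\beta,\qquad|p_k-p_i|\le\theta_{ik},\qquad|\chi_k|\le\varepsilon|v_k|,\qquad|\chi_k-\chi_i|\le\varepsilon D_{ik}.$$

**Lemma B.4 (Seed).** *Suppose a configuration is exposed and $0<\Delta_{ij}\le\beta/2$. With high probability the next one has a readout $v$ with*

$$\|v\|\le\omega^{3/2},\qquad|v_j-v_i|\ge c_0\sqrt\omega\,\min\{\Delta_{ij},\beta\omega\}.$$

*Here $c_0\in(0,1)$ is an absolute constant that does not depend on $c_1$.*

The last two lemmas turn separation into eigenvalue bounds.

**Lemma B.5.** *Suppose $\Delta_{ij}\ge cn^{-3.3}$ for all $i\ne j$. With high probability, $s_j'\sin\theta_{ij}'\ge c'n^{-3.3}$ whenever $\theta_{ij}'\ge\pi/2$. Here $c'>0$ depends only on $c$.*

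**Lemma B.6.** *Suppose $s_j\sin\theta_{ij}\ge\tau$ for all $i\ne j$. With high probability:*

1. *If $\tau=cn^{-3.3}$, then $\lambda_{\min}(G')\ge c'n^{-20}$, where $c'>0$ depends only on $c$.*
2. *If $\tau=\gamma\beta/200$ and $n$ exceeds an absolute constant, then $\lambda_{\min}(G')\ge cn^{-7/2}\log^{-3/2}n$.*

### B.2 Proof of Theorem 4.1

By Lemma B.1, every layer $\ell\ge1$ is exposed.

**Step I: all pairs separate.** Fix $i\ne j$ and write $\Delta=\Delta_{ij}$. Let $t_0$ be the least integer with $(1+\gamma)^{t_0}\ge8/(c_0\sqrt\omega)$. Then $t_0\le C\sqrt n\log(1/\omega)$. In particular $t_0n\omega\le Cc_1\log(1/c_1)$, which we can make as small as we wish.

*Claim.* Suppose that $A=\min\{\Delta,\beta\omega\}>0$ at some layer $\ell\ge1$. Then $\Delta\ge2A$ at one of the next $t_0+1$ layers, and until that happens, $\Delta\ge c_0\sqrt\omega A/4$.

If $\Delta>\beta/2$ at layer $\ell$, Lemmas B.1 and B.2(1) give $\Delta'\ge\beta/(336n)\ge2\beta\omega$, and the claim holds.

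Otherwise, take the readout of Lemma B.4 at layer $\ell+1$. Apply Lemma B.3 with index $i$ repeatedly, for as long as $\Delta<2A$ and at most $t_0$ times. Write the readout at layer $\ell+1+t$ as $(1+\gamma)^t\tilde v^t$. By induction,

$$\|\tilde v^t\|\le(1+\varepsilon)^t\omega^{3/2}\le2\omega^{3/2},\qquad(1+\gamma)^t\|\tilde v^t\|\le20\omega/c_0\le\beta/2,$$

so each application is valid.

Let $R_t=|\tilde v_j^t-\tilde v_i^t|$. Centering does not change differences of coordinates. While $\Delta<2A$, Lemma B.2 gives $\theta_{ij}\le4A/\beta$ and $D_{ij}\le14nA$. Hence

$$R_{t+1}\ge p_iR_t-\theta_{ij}|\tilde v_j^t|-\varepsilon D_{ij}\ge(1-Cn\omega)R_t-Cn\omega\cdot\sqrt\omega A,$$

where we used $n\varepsilon=n\omega\sqrt\omega\sqrt{n\omega}\le n\omega\sqrt\omega$. Since $R_0\ge c_0\sqrt\omega A$ and $t_0n\omega$ is small, $R_t\ge c_0\sqrt\omega A/2$ throughout. Lemma B.2(2) now gives

$$\Delta\ge(1+\gamma)^t\,c_0\sqrt\omega A/4\qquad\text{at layer }\ell+1+t.$$

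At $t=t_0$ the right side is at least $2A$. This proves the claim.

At the input, $D_{ij}\ge\delta/\sqrt n$. At layer $1$ we therefore have $\Delta\ge\delta/(168n^{3/2})\ge\delta\beta\omega$. Apply the claim repeatedly, restarting whenever $\Delta\ge2A$. After $\lceil\log_2(1/\delta)\rceil$ rounds we have $A=\beta\omega$, and this persists in all later rounds. Thus, for some $L_1\le C\sqrt n\log n\log(2/\delta)$, all layers $\ell\ge L_1$ satisfy

$$\Delta_{ij}\ge c_0\beta\omega^{3/2}/4\ge cn^{-3.3}\qquad\text{for all }i\ne j.$$

**Step II: a crude eigenvalue bound.** For acute pairs, $s_j\sin\theta_{ij}=\Delta_{ij}$. Lemma B.5 handles the other pairs. Lemma B.6(1) then gives

$$\lambda_{\min}(G_\ell)\ge cn^{-20}\qquad\text{for all }\ell\ge L_1+2.$$

This proves the theorem for bounded $n$, so assume from now on that $n$ exceeds a large absolute constant.

In these layers, every $v$ with $Pv=v$ and $\|v\|\le n^{-11}$ is a readout. Indeed, $v=H_\ell b=PH_\ell b$ for some $b$ with $\|b\|\le\|v\|/\sqrt{\lambda_{\min}(G_\ell)}\le n^{-1/2}$, and $\|PH_\ell\|_F\le\sqrt n$.

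**Step III: improving the bound.** Let $t_1$ be the least integer with

$$A_0:=\frac{\gamma\beta}{100}(1+\gamma)^{-t_1}\le n^{-11}.$$

Then $t_1\le C\sqrt n\log n$. Fix $i$ and a layer $\ell\ge L_1+2+t_1$. Start from the readout $A_0Pe_i$ at layer $\ell-t_1$, and apply Lemma B.3 with index $i$ a total of $t_1$ times. Write the successive readouts as $A_0(1+\gamma)^t\tilde v^t$.

If the entries of $x$ sum to zero and $p\in[0,1]^n$, then

$$\|P(p\circ x)\|_1\le\sum_kp_k|x_k|+\Big|\sum_k(1-p_k)x_k\Big|\le\|x\|_1.$$

Hence $\|\tilde v^t\|_1\le2(1+2\varepsilon)^t\le3$. In particular the readouts have norm at most $\beta/2$, as Lemma B.3 requires.

Each centering shifts the coordinates of $\tilde v^t$ by at most $4/n$, and each error coordinate is at most $3\varepsilon\le1/n$. Thus $|\tilde v_k^{t+1}-p_k\tilde v_k^t|\le5/n$ for all $k$. Also $1-p_i\le3A_0(1+\gamma)^t/\beta$. Summing over $t$,

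$$|\tilde v_k^{t_1}|\le\frac{1+5t_1}n\le\frac18\quad(k\ne i),\qquad\tilde v_i^{t_1}\ge1-\frac18-\frac{9A_0}\beta\sum_{t<t_1}(1+\gamma)^t\ge\frac34.$$

Let $v$ be the resulting readout at layer $\ell$, and take $j\ne i$ with $s_j\ge s_i$. The projection of $u_i$ onto the line through $u_j$ is $\lambda u_j$ with $|\lambda|\le1$. Therefore

$$s_j\sin\theta_{ij}\ge s_i\sin\theta_{ij}=\|u_i-\lambda u_j\|\ge v_i-|v_j|\ge\gamma\beta/200.$$

Since $i$ was arbitrary, this covers all pairs. Lemma B.6(2) gives $\lambda_{\min}(G_{\ell+1})\ge\mu$. The upper bound follows from $\operatorname{tr}G_\ell\le n$. ∎

## C Finite Step-size Training

**Proof of Theorem 4.2.** Translating or rescaling the data does not change $f$ as a function of the parameters. So assume $X=PX$ and $\|X\|_F=1$. Let $\Theta=(W_1,\dots,W_L)/\alpha$, with columns $\vartheta_{\ell r}$. These are standard Gaussian at initialization. By scale invariance, $\Theta$ follows gradient descent with step size $\eta/\alpha^2$. Put

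$$B=10nmL/\rho,\qquad M=B^{4L},\qquad K=8n/\mu.$$

We may assume $\mu\le1$. The hypothesis on $\alpha$ gives $\alpha^2\ge8M^2K^2/\mu$.

*Initialization.* By (2.1), $\|PH_\ell\|\ge\|PH_\ell\|_F/\sqrt n\ge1/(3n)$ for every $\ell\ge1$, and the same bound holds for $\ell=0$. Hence

$$\Pr\big(\|PH_{\ell-1}\vartheta_{\ell r}\|<2/B\big)\le6n/B.$$

For $\ell\ge2$, Markov's inequality gives $\Pr(\|\vartheta_{\ell r}\|>B/2)\le4m/B^2$. With probability at least $1-2\rho$, none of these events occurs and the conclusion of Theorem 4.1 holds.

*Perturbation.* Let $\mathcal B$ be the Frobenius ball of radius $\sqrt\mu/(2M)$ about $\Theta(0)$. We show by induction on $\ell$ that $H_\ell$ is well defined and $B^{4\ell}$-Lipschitz on $\mathcal B$, in Frobenius norm.

Recall that $H_0$ is constant and $\|H_{\ell-1}\|_F\le\sqrt n$. The vector $PH_{\ell-1}\vartheta_{\ell r}$ therefore has Lipschitz constant at most $B^{4\ell-3}+\sqrt n\le2B^{4\ell-3}$, and its norm stays at least $1/B$ on $\mathcal B$. Normalizing vectors of norm at least $1/B$ is $2B$-Lipschitz. Thus $H_\ell$ has Lipschitz constant at most $4\sqrt nB^{4\ell-2}\le B^{4\ell}$.

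It follows that $\lambda_{\min}(G_L)\ge\mu/4$ on $\mathcal B$. The same recursion bounds the derivatives used in backpropagation, so the gradient of the loss in $\Theta$ has norm at most $M\|a\|\|f-y\|$.

*Induction over steps.* Suppose that $\Theta\in\mathcal B$ and assertion 2 hold up to step $t$. Then

$$\eta\sum_{t'\le t}\|f(t')-y\|\le8\sqrt n/\mu.$$

This gives $\|a(t')\|\le K$ for $t'\le t+1$. It also gives $\|\Theta(t+1)-\Theta(0)\|_F\le MK^2/\alpha^2$, so $\Theta(t+1)\in\mathcal B$. Finally, (3.1) and $\eta G_L\preceq I$ yield

$$\|f(t+1)-y\|\le\Big(1-\frac\mu{4n}+\frac{M^2K^2}{n\alpha^2}\Big)\|f(t)-y\|\le\Big(1-\frac\mu{8n}\Big)\|f(t)-y\|.\qquad∎$$

## D Proofs of the Lemmas from Appendix B

We use four standard facts.

**(F1)** [17, Theorem 3.1]. Let $Y_1,\dots,Y_m$ be i.i.d. with $(\mathbb E|Y|^q)^{1/q}\le Kq^2$ for all $q\ge1$. With probability at least $1-2e^{-\Lambda}$, their average is within $CK(\sqrt{\Lambda/m}+\Lambda^2/m)$ of $\mathbb EY$.

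By (4.1), this deviation is at most $c_2\omega^2K$, where $c_2$ is as small an absolute constant as we wish. The fact applies to variables bounded by a product of at most four factors, each a Gaussian or $\|h\|$.

**(F2)** [18]. Consider a class of sets of VC dimension $V$, and let $m\ge C(V\log(2/\pi_0)+\Lambda)/\pi_0$. With probability at least $1-e^{-\Lambda}$, every set in the class of probability at least $\pi_0$ contains at least $m\pi_0/2$ of $m$ independent samples.

**(F3)** [19]. Let $Y_1,\dots,Y_m$ be i.i.d. $n\times n$ matrices with $0\preceq Y_r\preceq I$ and $\mathbb EY_r\succeq\lambda I$. Their average is $\succeq\lambda I/2$ with probability at least $1-ne^{-m\lambda/8}$.

**(F4)** [20]. We have $\mathbb E[\sigma(h_i)\sigma(h_j)]=s_is_j\kappa(\cos\theta_{ij})$, where

$$\kappa(x)=\frac{\sqrt{1-x^2}+x(\pi-\arccos x)}{2\pi}=\sum_{q\ge0}\kappa_qx^q.$$

Since $\kappa''(x)=(2\pi)^{-1}(1-x^2)^{-1/2}$, the coefficients are nonnegative, sum to $1/2$, and satisfy $\kappa_q\ge cq^{-5/2}$ for even $q\ge2$.

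**Proof of Lemma B.1.** By (F1), the set $J=\{r:z_{rj}\le0\}$ has at least $m/9$ elements. Let $\nu_j=-\mathbf 1_J/\sqrt{|J|}$. By (2.1) and (3.2),

$$\langle\nu_j,u_k'\rangle=\frac1{\sqrt{mT|J|}}\sum_{r\in J}\Big(\frac{\|z_r\|_1}{2n}-\sigma(z_{rk})\Big).$$

This is largest at $k=j$, where it is at least $\sqrt{|J|/m}/(2n)\ge\beta$.

With probability at least $1/3$, both $|h_i-h_j|\ge D_{ij}/2$ and $\|h\|\le2$. Moreover,

$$|\sigma(z_i)-\sigma(z_j)|+|\sigma(-z_i)-\sigma(-z_j)|=|z_i-z_j|.$$

By symmetry, $|\sigma(z_i)-\sigma(z_j)|\ge D_{ij}/8$ with probability at least $1/6$. By (F1) this holds for at least $m/9$ neurons, so $D_{ij}'\ge D_{ij}/24$. ∎

**Proof of Lemma B.2.** The bound $s_k\ge\beta$ is immediate. Let $\lambda\ge0$ attain $\Delta=\Delta_{ij}$, and put $b_k=\langle\nu_k,u_k\rangle\ge\beta$. Testing $u_j-\lambda u_i$ against $\nu_j$ and $\nu_i$ gives $b_j\le\lambda b_j+\Delta$ and $\lambda b_i-\Delta\le b_i$. Hence $|\lambda-1|\le\Delta/\beta$.

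It follows that $D_{ij}\le\Delta(1+1/\beta)$ and $|v_j-v_i|\le\Delta(1+|v_i|/\beta)$, which prove (1) and (2). If $\Delta\le\beta/2$, then $\lambda\ge1/2$. So the angle is acute, $s_j\ge\lambda s_i$, and $\sin\theta_{ij}=\Delta/s_j\le\Delta/\beta\le1/2$. This proves (3). ∎

**Proof of Lemma B.3.** Take $\xi,h^\circ,g$ as in Proposition 1, and set

$$p_k=\frac{\mathbb E[g\,\mathbf 1\{h_k>0\}]}{\mathbb Eg}\in[0,1].$$

Since $0\le g\le1$ and $\mathbb Eg\ge1/3$, we have $|p_k-p_i|\le3\theta_{ik}/\pi\le\theta_{ik}$. Similarly,

$$1-p_i\le3\Pr(h_i^\circ>0\ge h_i)=\frac3{2\pi}\arcsin\frac{|v_i|}{s_i}\le\frac{|v_i|}\beta.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the $n$ vectors $(\sigma(h_{rk}^\circ))_{r\le m}$. Put $b^\circ=(g_r\xi_r)_{r\le m}$, and use $b=b^\circ-\Pi b^\circ$ in (3.3). Given all the $h_r^\circ$, the vector $\Pi b^\circ$ is centered Gaussian with covariance $\preceq\Pi$. So $\|\Pi b^\circ\|\le C\sqrt{n\Lambda}$ with high probability.

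*The errors.* By the choice of $\Pi$,

$$\phi_k=\frac1m\sum_rb_r\big(\sigma(h_{rk})-\sigma(h_{rk}^\circ)\big),$$

and each bracket is at most $|\xi_r||v_k|$ in absolute value. With $b^\circ$ in place of $b$, the summands are i.i.d., and by (3.4) their mean is $p_kv_k\mathbb Eg$. Apply (F1) to that sum and Cauchy–Schwarz to the contribution of $\Pi b^\circ$. This gives

$$|\phi_k-p_kv_k\mathbb Eg|\le C\big(c_2\omega^2+\sqrt{n\Lambda/m}\big)|v_k|\le\varepsilon|v_k|/3.$$

The same argument applies to

$$\phi_k-\phi_i=\frac1m\sum_rb_r\big(\sigma(h_{rk})-\sigma(h_{ri})\big).$$

Here each bracket is bounded by $|h_{rk}-h_{ri}|$, the absolute value of a Gaussian with standard deviation $D_{ik}$. Thus $\chi=\phi/\mathbb Eg-p\circ v$ satisfies both stated bounds.

*The amplification.* With high probability $\max_r\|h_r\|^2\le C(\Lambda+\log m)$. Replacing $b$ by $b^\circ$ therefore changes $\sqrt N$ by at most

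$$C\sqrt{n\Lambda(\Lambda+\log m)/m}\le\frac1{1000n}.$$

Together with (F1) and Proposition 1, this gives

$$TN\le(\mathbb Eg)^2e^{-0.68/\sqrt n}+\frac1{100n}\le(\mathbb Eg)^2e^{-0.5/\sqrt n}\le\frac{(\mathbb Eg)^2}{(1+\gamma)^2}.$$

By Observation 1 and scaling down, $(1+\gamma)P\phi/\mathbb Eg$ is a readout. ∎

**Proof of Lemma B.4.** Write $\Delta=\Delta_{ij}$. Let $\psi$ be the unit vector along the component of $u_j$ orthogonal to $u_i$. Put $\xi=\langle w,\psi\rangle$ and $\zeta=\langle w,u_i\rangle/s_i$. In (3.3), use

$$b=\xi\,\operatorname{sign}(\zeta)\,\mathbf 1\{|\zeta|\le\omega\}.$$

If $\sin\theta_{ik}=0$, then $\langle\psi,u_k\rangle=0$, and (3.4) gives $\mathbb E\phi_k=0$. Otherwise $\Pr(h_k>0\mid\zeta)=\Phi(\zeta\cot\theta_{ik})$, where $\Phi$ is the normal distribution function. Then (3.4) gives

$$\mathbb E\phi_k=\langle\psi,u_k\rangle\int_0^\omega\big(2\Phi(x\cot\theta_{ik})-1\big)\Phi'(x)\,dx.$$

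The integral has absolute value at most $\omega^2|\cot\theta_{ik}|/(2\pi)$, and $|\langle\psi,u_k\rangle|\le s_k\sin\theta_{ik}$. So $|\mathbb E\phi_k|\le\omega^2s_k/(2\pi)$. By (F1), $|\phi_k|\le\omega^2s_k$ for all $k$, and hence $\|\phi\|\le\omega^2$.

For $k=j$, the integral is at least $c\omega\min\{1,\omega\cot\theta_{ij}\}$. By Lemma B.2(3),

$$\mathbb E(\phi_j-\phi_i)\ge c\omega\min\{\Delta,\omega s_j\}.$$

By (F1), the sampling error in $\phi_j-\phi_i$ is at most $Cc_2\omega^2D_{ij}$. Lemma B.2 gives $D_{ij}\le\min\{7n\Delta,3s_j\}$, and $n\omega\le1$. For small $c_2$, the error is therefore at most half of the displayed lower bound.

Finally, conditioning on $\zeta$ shows that $\mathbb EN\le C\omega$, so $N\le C\omega$ by (F1). By Observation 1, $P\phi/\sqrt{C\omega}$ is a readout. Taking $C\ge1$ and using $s_j\ge\beta$, it has the required properties. ∎

**Proof of Lemma B.5.** Let $\tau=cn^{-3.3}$ and $\iota=\tau/(48n)$. We first show that the event

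$$E=\{\max(z_i,z_j)\le1/(4n)\}$$

has probability at least $c\iota$. If $\theta_{ij}\le\pi-\iota$, both coordinates are negative with probability at least $\iota/(2\pi)$.

Suppose instead that $\theta_{ij}>\pi-\iota$, and take a third index $k$. The projection of $u_k$ onto the line $\mathbb Ru_i$ lies either on the ray through $u_i$ or within $\iota$ of the ray through $u_j$. So $u_k$ is at distance at least $\tau/2$ from this line.

Condition on $\zeta=\langle w,u_i\rangle/s_i$ with $|\zeta|\le\iota$, an event of probability at least $c\iota$. Then $|h_i|\le\iota$. Also $|h_j|\le3\iota$ with conditional probability at least $0.95$, and $|h_k|\ge\tau/4$ with conditional probability at least $0.6$. When both hold, $|z_i|,|z_j|\le12\iota/\tau=1/(4n)$. This proves the bound on $\Pr(E)$.

By (F2), $E$ holds for at least $cm\iota$ neurons. For each of them, (2.1) shows that coordinates $i$ and $j$ of $P\sigma(z_r)$ are at most $-1/(4n)$. Hence every point of the segment $[u_i',u_j']$ has norm at least $c\sqrt\iota/n\ge c'n^{-3.3}$.

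If $\theta_{ij}'\ge\pi/2$, then $D_{ij}'\ge s_i'$, and the point of the line through $u_i',u_j'$ nearest to the origin lies in that segment. Computing the area of the triangle $0,u_i',u_j'$ in two ways gives $s_i's_j'\sin\theta_{ij}'\ge D_{ij}'\,c'n^{-3.3}$. The lemma follows. ∎

**Proof of Lemma B.6.** Note that the hypothesis implies $s_j\ge\tau$ and $\sin\theta_{ij}\ge\tau$.

*Part 1.* We isolate one kink, as in [3, 4], and apply the small-ball method [21]. Fix a unit vector $x\in\mathbb R^n$ and an index $i$ with $|x_i|\ge n^{-1/2}$. Put $\iota=\tau/(8n)$ and $\zeta=\langle w,u_i\rangle/s_i$. Write

$$h_k=h_k^\perp+\zeta s_k\cos\theta_{ik},$$

where $h^\perp$ is independent of $\zeta$. For $k\ne i$, we have $\Pr(|h_k^\perp|\le2\iota s_k)\le2\iota/\tau$. So with probability at least $1/2$, both $\|h^\perp\|\le2$ and $|h_k^\perp|>2\iota s_k$ for all $k\ne i$.

Fix such an $h^\perp$. For $|\zeta|\le2\iota$, we have $\|h\|\le3$, and $x^\top\sigma(h)$ is an affine function of $\zeta$ plus $x_is_i\sigma(\zeta)$. On one half of this interval, its slope has absolute value at least $|x_i|s_i/2$. Thus $|x^\top\sigma(h)|\ge|x_i|s_i\iota/4$ on a set of length at least $\iota$. We conclude that

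$$\Pr\Big(|x^\top\sigma(z)|\ge\frac{\tau\iota}{12\sqrt n}\Big)\ge\frac\iota6.$$

As $x$ varies, these events are unions of two half-spaces in $\sigma(z)$, a class of VC dimension $O(n)$. Since $n/\iota=O(n^{5.3})$, fact (F2) applies. It gives

$$\lambda_{\min}(G')\ge c\iota^3\tau^2\ge c'n^{-20}.$$

*Part 2.* We have $\|h\|^{-2}\ge e^{1-\|h\|^2}$ and $\|h\|^2=w^\top Uw$, where $U=\sum_ku_ku_k^\top\preceq I$. The weight $e^{1-\|h\|^2}$ has expectation at least $1$ by Jensen's inequality. After normalization, it changes the law of $w$ to $N(0,(I+2U)^{-1})$. By (F4),

$$\mathbb E[\sigma(z)\sigma(z)^\top]\succeq\big(\tilde s_i\tilde s_j\kappa(\cos\tilde\theta_{ij})\big)_{i,j},$$

where tildes refer to the points $(I+2U)^{-1/2}u_k$. This linear map has singular values in $[3^{-1/2},1]$. Hence $\tilde s_j\le1$ and $\tilde s_j\sin\tilde\theta_{ij}\ge\tau/\sqrt3$.

We now use diagonal dominance of Hadamard powers, as in [22], with a separate threshold for each row. Put $q_j=60\tilde s_j^2\tau^{-2}\log n$. For $q\ge q_j$, the off-diagonal entries in row and column $j$ of the positive semidefinite matrix $(\cos^q\tilde\theta_{ij})_{i,j}$ are at most $n^{-10}$ in absolute value. Setting all such entries to zero leaves the direct sum of an identity matrix and a positive semidefinite matrix. Therefore

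$$(\cos^q\tilde\theta_{ij})_{i,j}\succeq\operatorname{diag}\big(\mathbf 1\{q\ge q_j\}\big)-n^{-9}I.$$

Summing with the weights $\kappa_q$ gives, for large $n$,

$$\lambda_{\min}\big(\mathbb E[\sigma(z)\sigma(z)^\top]\big)\ge c\min_j\tilde s_j^2q_j^{-3/2}-n^{-9}\ge\frac{c\tau^3}{\log^{3/2}n}.$$

Since $\tau^3=cn^{-9/2}$, fact (F3) and (3.2) finish the proof. ∎

## E Proof of Proposition 2

Let $V_\ell$ be the weight matrix of layer $\ell$, with one row per neuron. Let $E_\ell$ be the diagonal $0$–$1$ matrix marking the neurons with positive pre-activation at $x_1$. Put $J_0=I$ and $J_\ell=E_\ell V_\ell J_{\ell-1}$. For an independent standard Gaussian vector $w$, define

$$\pi_\ell=\Pr\big((w^\top J_\ell x_1)(w^\top J_\ell x_3)<0\big).$$

The angle between $x_1$ and $x_3$ is at most $2\arcsin\delta_0\le\pi\delta_0$, so $\pi_0\le\delta_0$.

Condition on the earlier layers, on $E_\ell$, and on the magnitudes $|w_r|$. Each active row of $V_\ell$ is an isotropic Gaussian conditioned on a half-space through the origin. Multiplying it by the independent sign of $w_r$ removes this conditioning. Hence $w^\top E_\ell V_\ell$ is an isotropic Gaussian vector or zero, and $\pi_\ell\le\pi_{\ell-1}$.

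By a union bound, with probability at least $1-N_0\delta_0$, no coordinate of any $V_\ell J_{\ell-1}x$ takes strictly opposite signs at $x=x_1$ and $x=x_3$. At $x_1$, these coordinates are almost surely nonzero unless $J_{\ell-1}=0$. By induction, layer $\ell$ computes the linear map $J_\ell$ on the whole segment $[x_1,x_3]$.

Since the initial predictions are zero, the gradient in the output weights is

$$-J_L\big(\tfrac12x_1-x_2+\tfrac12x_3\big)=0.$$

The gradient in an output bias is $-\sum_iy_i=0$. All other gradients vanish because the output weights are zero. The initialization is thus a fixed point of gradient descent. By the chain rule, it remains one under the WN parametrization. ∎
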